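# A Short Convergence Proof for the Galerkin LMSQP-Method with a Corrected Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of local strong convergence for the Galerkin Levenberg-Marquardt SQP (LMSQP) method of Burger and Mühlhuber, under their coercivity and nonlinearity conditions and for their choice of parameters. The proof treats each step as a proximal step and applies one inequality at three comparison points.

The convergence theorem is false as stated in their preprint, so we prove a corrected version. The stopping threshold must bound the Galerkin error along with the noise and projection errors, these errors must be measured at the limit of the exact iteration, and the exact iteration must not fit the data at an infeasible pair. Linear counterexamples justify the three corrections. For compact observation operators we exhibit admissible thresholds tending to zero.

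**Keywords:** Parameter Identification, Iterative Regularization, Galerkin Methods, Proximal Inequality, Discrepancy Principle.

**AMS Subject Classification:** 65N21, 65J20, 65N30

## 1 Introduction

Many inverse problems ask for a parameter $q$ in a state equation $e(u,q)=f$, given a perturbed version of the observation $z=Eu$. The LMSQP-method of Burger and Mühlhuber [3, 4] regularizes such problems by updating $u$ and $q$ together, subject to the linearized state equation, and stopping early. The main result on its discretization, [4, Theorem 3.3], asserts that the stopped iterates converge strongly to a solution as noise and discretization error vanish.

Let $X,Q,Z$ be real Hilbert spaces and $E\in\mathcal L(X,Z)$. Let $e:X\times Q\to X^*$ be continuously Fréchet-differentiable and of the form

$$e(u,q)=A(u)+N(u,q),\qquad N(u,\cdot)\in\mathcal L(Q,X^*).$$

We write $x=(u,q)$ and $\|x\|=\max\{\|u\|,\|q\|\}$, and call $x$ a *solution* if $e(x)=f$ and $Eu=z$.

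The discretizations are closed subspaces $X_n,Q_n,Z_n$ whose orthogonal projectors $P_n,\tilde P_n,R_n$ converge strongly to the identity. The data $z_n\in Z_n$ satisfy $\delta_n:=\|z_n-z\|\to0$. The index $n=\infty$ denotes the *exact iteration*, which uses the full spaces and the data $z$ and is never stopped.

**Method 1 (Galerkin LMSQP).** Let $\beta_k>0$ and start from $(P_nu_0,\tilde P_nq_0)$. Given $x_k=(u_k,q_k)$, the next iterate $x_{k+1}$ minimizes

$$\|R_nEu-z_n\|^2+\beta_k\|q-q_k\|^2$$

over those $x=(u,q)\in X_n\times Q_n$ for which

$$\langle e(x_k)+e'(x_k)(x-x_k)-f,\varphi\rangle=0\qquad\forall\,\varphi\in X_n. \tag{1.1}$$

The residual is $d_k:=\|R_nEu_k-z_n\|$. We add a superscript $n$ when comparing different runs.

In [4], a monotonicity estimate is derived from the Karush-Kuhn-Tucker system, and the rest of the proof is referred to [3]. The usual scheme for such results is due to Hanke, Neubauer and Scherzer [8]; see Hanke [7] for the Levenberg-Marquardt method. It combines convergence for exact data with stability and monotonicity. A longer route, through spectral estimates, is taken in [5] for non-smooth problems. Discretization of a related Gauss-Newton method is studied in [9].

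We keep the scheme of [8], including its use of an index of minimal residual, and simplify the individual steps. Multipliers and saddle-point theory are not needed, because eliminating the state leaves a proximal step, which obeys a classical inequality (cf. Güler [6]). This inequality, applied at three points, gives monotonicity, the Cauchy property and convergence for perturbed data. For the Cauchy property we compare with a reflected iterate, a device of Bruck [2] for even convex functionals (see also [1]). It replaces the inner product estimates of [8] by the parallelogram law. Finally, a single functional both confines the iterates and controls their final error.

**The statement in [4] needs correction.** The examples in Section 4.2 satisfy all its hypotheses and violate its conclusion. They lead to three changes.

1. The stopping threshold must bound the observed Galerkin error of the linearized state equation. In [4] a projection error stands in its place.
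2. Discretization errors must be measured at the limit of the exact iteration. This changes nothing if the solution is locally unique.
3. The exact iteration must not reproduce the data at a pair that violates the state equation.

Our threshold also contains a data projection error, which appears in the estimates of [4] but is left out of its stopping rule. The conditions on $e$, on $\beta_k$ and on the discrepancy factor are not strengthened, and neither uniqueness nor compactness is assumed in the convergence theorem. All citations of [4] refer to its preprint version, and we rely on that text for the description of [3].

Section 2 treats one step of the method, and Section 3 proves convergence. Thresholds and counterexamples follow in Section 4, and Section 5 concludes.

## 2 Elimination of the State Variable

**Assumption 1.** There are a solution $\hat x=(\hat u,\hat q)$, a closed ball $W$ of radius $r$ about $\hat x$, and constants $\alpha,M>0$, $0<\gamma<1$, with the following property. For all $x=(u,q)$ and $y$ in $W$ and all $w\in X$, the operator $K_x:=e_u(x)$ is self-adjoint and

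$$\langle K_xw,w\rangle\ge\alpha\|w\|^2, \tag{2.1}$$

$$\|EK_x^{-1}(f-e(x)-e'(x)(\hat x-x))\|\le\gamma\|Eu-z\|, \tag{2.2}$$

$$\|EK_x^{-1}K_yw\|\le M\|Ew\|. \tag{2.3}$$

These conditions follow from [4, (1.5), (3.5), (3.20), (3.21)], with $\gamma=\gamma_1$ and $M=\gamma_2+\gamma_3$. Since $e'$ is continuous, we may decrease $r$ so that, for some $c\ge1$,

$$\|K_x-K_y\|\le\frac\alpha2,\qquad\|N(u,\cdot)\|\le\frac{c\alpha}2\qquad\text{on }W. \tag{2.4}$$

For $x\in W$ and $g\in X^*$, let $G_x^ng\in X_n$ be the Galerkin solution of $K_xw=g$. By the Lax-Milgram theorem, $G_x^n$ is well defined and self-adjoint, with norm at most $1/\alpha$. Set

$$U_x^n(p):=u+G_x^n(f-e(u,p)),\qquad T_x^n(p):=R_nEU_x^n(p)-z_n,\qquad J_x:=EK_x^{-1}N(u,\cdot).$$

The maps $U_x^n$ and $T_x^n$ are affine on $Q$. We omit the superscript for $n=\infty$, and along a run we write $T_k:=T^n_{x_k}$. The remainder in (2.2) equals $f-e(u,\hat q)+K_x(u-\hat u)$, so

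$$T_x(p)=T_x(\hat q)-J_x(p-\hat q),\qquad\|T_x(\hat q)\|\le\gamma\|Eu-z\|. \tag{2.5}$$

**Proposition 2.1.** *Let Assumption 1 hold, let $n\le\infty$ and $x_k\in W\cap(X_n\times Q_n)$. Then $x_{k+1}$ exists and is unique. For every $p\in Q_n$,*

$$\frac{d_{k+1}^2}{\beta_k}+\|q_{k+1}-p\|^2\le\frac{\|T_k(p)\|^2}{\beta_k}+\|q_k-p\|^2, \tag{2.6}$$

*and for every $y=(v,p)\in W\cap(X_n\times Q_n)$,*

$$\|u_{k+1}-v\|\le\frac12\|u_k-v\|+\frac c2\|q_{k+1}-p\|+\frac1\alpha\|e(y)-f\|. \tag{2.7}$$

*Proof.* As $e$ is affine in $q$, the constraint (1.1) says that $u=U^n_{x_k}(q)$. Thus $q_{k+1}$ is the unique minimizer on $Q_n$ of the quadratic functional

$$F(p)=\|T_k(p)\|^2+\beta_k\|p-q_k\|^2,$$

and $d_{k+1}=\|T_k(q_{k+1})\|$. Strong convexity gives $F(p)\ge F(q_{k+1})+\beta_k\|p-q_{k+1}\|^2$, which implies (2.6).

By (1.1), the functional $K_{x_k}(u_{k+1}-v)$ agrees on $X_n$ with

$$\big[K_{x_k}(u_k-v)-e(u_k,p)+e(v,p)\big]-N(u_k,q_{k+1}-p)+f-e(y).$$

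By (2.4) and the mean value inequality, the bracket has norm at most $\frac\alpha2\|u_k-v\|$. Testing with $u_{k+1}-v$ gives (2.7). □

The convergence proof uses (2.3) only through the next estimate, in which $\Lambda:=M/r$.

**Lemma 2.2.** *Under Assumption 1, all $x=(u,q)$, $y=(v,p)$ in $W$ and all $s\in Q$ satisfy*

$$\|J_xs\|\le M\|J_ys\|+\Lambda\|s\|\,\|E(u-v)\|. \tag{2.8}$$

*Proof.* By homogeneity we may take $\|s\|=r$. Condition (2.3) with $w=K_y^{-1}N(v,s)$ gives $\|EK_x^{-1}N(v,s)\|\le M\|J_ys\|$. Integrating (2.3) along the segment from $v$ to $u$ gives

$$\|EK_x^{-1}(e(u,\hat q\pm s)-e(v,\hat q\pm s))\|\le M\|E(u-v)\|.$$

Since $2N(\cdot,s)=e(\cdot,\hat q+s)-e(\cdot,\hat q-s)$, the same bound holds for $EK_x^{-1}(N(u,s)-N(v,s))$. Adding the two bounds proves (2.8). □

**Lemma 2.3 (Stability).** *Under Assumption 1, if $x_k^n\in W$ and $x_k^n\to x_k$ as $n\to\infty$, then $x_{k+1}^n\to x_{k+1}$.*

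*Proof.* Put $G_n:=G^n_{x_k^n}$. For $g\in X^*$ and $w=K_{x_k}^{-1}g$, coercivity gives

$$\alpha\|G_ng-P_nw\|\le\|g-K_{x_k^n}P_nw\|\to0.$$

So the self-adjoint operators $G_n$ converge strongly to $K_{x_k}^{-1}$. Hence $B_n:=R_nEG_nN(u_k^n,\cdot)\tilde P_n$ and $B_n^*$ converge strongly to $J_{x_k}$ and $J_{x_k}^*$. The inverses in

$$q_{k+1}^n=q_k^n+(\beta_kI+B_n^*B_n)^{-1}B_n^*\,T^n_{x_k^n}(q_k^n)$$

are bounded by $1/\beta_k$, so they converge strongly as well. We can therefore pass to the limit here and in $u_{k+1}^n=U^n_{x_k^n}(q_{k+1}^n)$. □

## 3 Convergence Analysis

**Assumption 2.** We have $\beta_k\le\beta_0=:\beta_{-1}$, and $\mu:=\sup_{k\ge0}\sqrt{\beta_{k-1}/\beta_k}$ satisfies $\mu\gamma<1$. A number

$$\tau_0>\frac{\mu(1+\gamma)}{1-\mu\gamma} \tag{3.1}$$

is fixed. The initial value satisfies

$$\|u_0-\hat u\|\le\zeta,\qquad\beta_0^{-1}\|Eu_0-z\|^2+\|q_0-\hat q\|^2\le\rho^2, \tag{3.2}$$

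with $\zeta$ and $\rho$ sufficiently small.

The lower bound in [4, (3.14)] equals the right-hand side of (3.1) plus $2$, so it is an admissible $\tau_0$. The second condition in (3.2) is the limit of [4, (3.12)] as $n\to\infty$.

Smallness is understood relative to the fixed problem and the ball $W$. With $\gamma':=\gamma+\Lambda\rho$, we require

$$\zeta\le\frac r4,\qquad c\rho\le\frac r8,\qquad\theta:=\mu\Big(\gamma'+\frac{1+\gamma'}{\tau_0}\Big)<1.$$

We also require that every $p$ with $\|p-\hat q\|\le\rho$ has a state $S(p)$ with $e(S(p),p)=f$ and $\|S(p)-\hat u\|\le r/4$. All this holds for small $\zeta,\rho$, by (3.1) and the implicit function theorem.

For a run of the method and a comparison point $y=(v,p)\in X_n\times Q_n$, define

$$V_k:=\frac{d_k^2}{\beta_{k-1}}+\|q_k-p\|^2,\qquad\Phi_k:=\max\Big\{\|u_k-v\|,\ c\sqrt{V_k}+\frac2\alpha\|e(y)-f\|\Big\}.$$

Note that $\|x_k-y\|\le\Phi_k$.

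**Lemma 3.1 (Monotonicity).** *Let Assumptions 1 and 2 hold, and let $n,m\le\infty$. Suppose that $W$ contains the closed ball of radius $\Phi_0$ about $y$, and that $\mu\|T_k(p)\|\le\theta d_k$ whenever $k<m$ and $x_0,\dots,x_k\in W$. Then, for all $k<m$, we have $x_{k+1}\in W$ and*

$$V_{k+1}+(1-\theta^2)\frac{d_k^2}{\beta_{k-1}}\le V_k,\qquad\Phi_{k+1}\le\Phi_k. \tag{3.3}$$

*Proof.* We use induction on $k$. Since $\|T_k(p)\|^2/\beta_k\le\theta^2d_k^2/\beta_{k-1}$, the first inequality follows from (2.6). In particular $\|q_{k+1}-p\|\le\sqrt{V_k}$, so (2.7) gives $\|u_{k+1}-v\|\le\frac12\Phi_k+\frac12\Phi_k$. Thus $\Phi_{k+1}\le\Phi_k\le\Phi_0$, and $x_{k+1}\in W$. □

**Proposition 3.2 (Exact data).** *Under Assumptions 1 and 2, the exact iteration stays in $W$ and converges to a solution $\bar x=(\bar u,\bar q)$ with $\|\bar u-\hat u\|\le r/4$ and $\|\bar q-\hat q\|\le\rho$. Moreover, $d_k^2/\beta_{k-1}\to0$ and*

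$$\|T_x(\bar q)\|\le\gamma'\|Eu-z\|\qquad\forall\,x=(u,q)\in W. \tag{3.4}$$

*Proof.* By (2.5) and (3.2), Lemma 3.1 applies with $y=\hat x$ and $m=\infty$. So $V_k$ decreases and $\sum d_k^2/\beta_{k-1}<\infty$. Consequently $a_k:=q_k-\hat q$ satisfies $\|a_k\|\le\rho$, and $\|a_k\|$ converges. The positive numbers

$$D_k:=d_k+d_{k+1}+2^{-k}\sqrt{\beta_k}$$

satisfy $\sum D_k^2/\beta_k<\infty$, because $\beta_{k-1}\le\mu^2\beta_k$. They tend to zero, because $\beta_k\le\beta_0$. By (2.5),

$$\|J_{x_k}a_{k+1}\|=\|T_k(\hat q)-T_k(q_{k+1})\|\le D_k. \tag{3.5}$$

There are infinitely many $l$ with $D_l=\min_{k\le l}D_k$. For such an $l$, let $p:=\hat q-a_{l+1}$ be the reflection of $q_{l+1}$ in $\hat q$. For $k\le l$, the estimates (2.5), (2.8) and (3.5) give

$$\|T_k(p)\|\le\gamma d_k+MD_l+\Lambda\rho(d_k+d_l)\le CD_k,\qquad C:=1+M+2\Lambda\rho.$$

For $m\le l$, summing (2.6) over $k=m,\dots,l$ yields

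$$4\|a_{l+1}\|^2\le\|a_m+a_{l+1}\|^2+C^2\sum_{k\ge m}D_k^2/\beta_k.$$

By the parallelogram law, this is equivalent to

$$\|a_m-a_{l+1}\|^2\le2\big(\|a_m\|^2-\|a_{l+1}\|^2\big)+C^2\sum_{k\ge m}D_k^2/\beta_k.$$

The right-hand side tends to zero as $m\to\infty$, uniformly in $l\ge m$. Comparing two late terms with the same $a_{l+1}$ shows that $(a_k)$ is a Cauchy sequence.

Let $\bar q:=\lim q_k$ and $\bar u:=S(\bar q)$. Then (2.7) with $y=\bar x$ gives $u_k\to\bar u$, and $d_k\to0$ gives $E\bar u=z$.

Finally, (2.8) and (3.5) show that $\|J_{\hat x}a_{k+1}\|\le MD_k+\Lambda\rho d_k\to0$, so $J_{\hat x}(\bar q-\hat q)=0$. Using (2.8) once more, we get $\|J_x(\bar q-\hat q)\|\le\Lambda\rho\|Eu-z\|$. Together with (2.5), this proves (3.4). □

We now turn to the perturbed iteration. Its error level at $x=(u,q)\in W\cap(X_n\times Q_n)$ is

$$\omega_n(x):=\delta_n+\|J_x(I-\tilde P_n)\bar q\|+\|E(U_x^n-U_x)(\tilde P_n\bar q)\|+\|(I-R_n)Eu\|. \tag{3.6}$$

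The four terms measure the noise, the approximation of the parameter, the Galerkin error and the projection in the data space. Given a threshold $\Delta_n>0$ and a factor $\tau_n\ge\tau_0$, we stop at the first index $k_n$ with

$$d^n_{k_n}\le\tau_n\Delta_n, \tag{3.7}$$

and set $k_n=\infty$ if there is none.

**Theorem 3.3 (Convergence).** *Let Assumptions 1 and 2 hold, and let $\tau_n\Delta_n\to0$. Suppose that*

- **(C)** *$\omega_n(x_k^n)\le\Delta_n$ for every iterate $x_k^n\in W$ with $k<k_n$;*
- **(F)** *every exact iterate with $Eu_k=z$ satisfies $e(x_k)=f$.*

*Then, for large $n$, Method 1 is well defined and $k_n$ is finite. The stopped iterates $x^n_{k_n}$ converge strongly in $X\times Q$ to the solution $\bar x$ of Proposition 3.2.*

*Proof.* Put $p_n:=\tilde P_n\bar q$ and $y_n:=(P_n\bar u,p_n)$. Let $x=(u,q)=x_k^n\in W$ with $k<k_n$. The definitions give

$$T_x^n(p_n)=R_n\big[T_x(\bar q)+(z-z_n)+J_x(\bar q-p_n)+E(U_x^n-U_x)(p_n)\big]$$

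and $\|Eu-z\|\le d_k^n+\delta_n+\|(I-R_n)Eu\|$. From (3.4), (C) and $\Delta_n<d_k^n/\tau_0$ we obtain

$$\|T_x^n(p_n)\|\le\gamma'(d_k^n+\Delta_n)+\Delta_n\le\theta d_k^n/\mu. \tag{3.8}$$

Form $\Phi_k^n$ with the comparison point $y_n$. Since $y_n\to\bar x$, condition (3.2) gives

$$\limsup_n\Phi_0^n\le\max\{\zeta+r/4,\,2c\rho\}\le r/2.$$

As $\|\bar x-\hat x\|\le r/4$, Lemma 3.1 applies with $m=k_n$ for all large $n$. If $k_n$ were infinite, (3.3) and $\beta_k\le\beta_0$ would force $d_k^n\to0$ as $k\to\infty$, contradicting $d_k^n>\tau_n\Delta_n>0$.

It suffices to prove convergence along subsequences on which $k_n$ is constant or tends to infinity. By Lemma 2.3 and induction, $x_k^n\to x_k$ along any subsequence with $k\le k_n$.

If $k_n=k$ is constant, then (3.7) gives $Eu_k=z$ in the limit. By (F), $x_k$ is a solution. The exact iteration is then stationary from step $k$ on, so $x_k=\bar x$.

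If $k_n\to\infty$, then (3.3) gives, for every fixed $m$,

$$\limsup_n\|x^n_{k_n}-y_n\|\le\lim_n\Phi_m^n=\Phi_m,$$

where $\Phi_m$ belongs to the exact iteration with comparison point $\bar x$. By Proposition 3.2, $\Phi_m\to0$ as $m\to\infty$. □

**Remark 1.** Condition (F) is necessary for the conclusion to hold for all admissible discretizations. If it fails, the first exact iterate with $Eu_k=z$ is not a solution. With full spaces and $z_n=z$, rule (3.7) returns this iterate for all large $n$.

If $e$ is affine in $u$, as in both applications in [4], then (F) concerns only $k=0$. Indeed, $Eu_{k+1}=z$ makes the gradient of the misfit term vanish at $q_{k+1}$. Hence $q_{k+1}=q_k$, and (1.1) reads $e(x_{k+1})=f$.

## 4 Choice of the Stopping Threshold

### 4.1 Error Estimates

Condition (C) restricts only the choice of $\Delta_n$. For compact $E$ it can be met through operator norms, as in the linear theory of Plato and Vainikko [10]. Compactness is implicit in [4, Remark 1], since $\epsilon_\eta\to0$ there makes $E$ a norm limit of finite-rank operators.

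**Proposition 4.1.** *Under Assumptions 1 and 2 there is a constant $C$, independent of $n$, such that on $W\cap(X_n\times Q_n)$*

$$\omega_n\le\delta_n+C\big(\|(I-\tilde P_n)\bar q\|+\|(I-P_n)K_{\hat x}^{-1}E^*\|+\|(I-R_n)E\|\big). \tag{4.1}$$

*If $E$ is compact, the right-hand side tends to zero.*

*Proof.* Only the third term of (3.6) needs an argument, which is the Aubin-Nitsche duality trick. Let $w:=(U_x^n-U_x)(\tilde P_n\bar q)$. The functional $g:=K_xw$ vanishes on $X_n$ and is bounded uniformly in $x$ and $n$. By (2.3), $\|Ew\|\le M\|EK_{\hat x}^{-1}g\|$. For $\psi\in Z$,

$$\langle EK_{\hat x}^{-1}g,\psi\rangle=\langle g,(I-P_n)K_{\hat x}^{-1}E^*\psi\rangle,$$

and (4.1) follows. The last assertion holds because the projectors converge uniformly on compact sets. □

**Remark 2.** The rule [4, (3.11)] uses the threshold $\delta_\eta+2\epsilon_h+\kappa_h$. In our notation,

$$\delta_\eta=\delta_n,\qquad\epsilon_h=\|E(I-P_n)\hat u\|,\qquad\kappa_h=\sup_x\|J_x\|\,\|(I-\tilde P_n)\hat q\|,$$

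where we take the supremum over $W$. Suppose that $\bar q=\hat q$. Then the second term of (3.6) is at most $\kappa_h$. The fourth term vanishes if $EX_n\subset Z_n$, and for small $\zeta$ it is at most the quantity $\epsilon_\eta$ of [4, (3.8)].

With the remainder $r_h$ of [4, (3.10)], the third term equals

$$\|E(G_x^n-K_x^{-1})r_h\|.$$

This is the term lost in the proof of [4, Lemma 3.1], where an estimate for $K_x^{-1}$ is applied to $G_x^n$. If it is at most $2\epsilon_h$ and $EX_n\subset Z_n$, then the original rule satisfies (C) without change.

### 4.2 Counterexamples

In the following examples $e$ is linear, $X^*=X$, $\beta_k=1$ and $\gamma_1=1/2$, and $\tau$ is any fixed number satisfying [4, (3.14)]. The nonlinearity conditions of [4] and inequality (2.6) hold globally. The initial error is a multiple of $t>0$, which may be arbitrarily small. In each case $\epsilon_h=\kappa_h=0$, so the original rule stops as soon as $d_k\le\tau\delta_n$.

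**Example 4.2 (Infeasible stop).** Let $X=Q=Z=\mathbb R$, $E=I$, $e(u,q)=u-q$ and $f=z=0$. Take full spaces, $z_n=1/n$ and $x_0=(0,t)$. The rule always returns $x_0$, which is not a solution. Here (C) holds and (F) fails.

**Example 4.3 (Galerkin error).** Let $X$ have the orthonormal basis $\{a_j,b_j\}_{j\ge1}$, and let $Q=Z$ have the orthonormal basis $\{\phi_j\}_{j\ge1}$. Define

$$Ka_j=2a_j+b_j,\quad Kb_j=a_j+2b_j,\quad Ea_j=\phi_j/j,\quad Eb_j=0,\quad L\phi_j=a_j/j^2.$$

Let $e(u,q)=K(u-Lq)$, $\hat u=\sum_j2b_j/j$, $f=K\hat u$ and $z=0$. The only solution is $(\hat u,0)$. Choose

$$X_n=\operatorname{span}\{a_1,\dots,a_n,b_1,\dots,b_{n-1}\},\qquad Q_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}\subset Z_n,$$

with $z_n=n^{-3}\phi_1$ and $x_0=(\hat u+ta_1,t\phi_1)$.

The Galerkin state for $p\in Q_n$ is $Lp+\sum_{j<n}2b_j/j+a_n/n$. Hence, for every $k$,

$$T_k(p)=ELp+n^{-2}\phi_n-z_n.$$

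This map has a zero in $Q_n$, so (2.6) gives $\sum d_k^2<\infty$ and the iteration stops. For large $n$ it does not stop at $k=0$. The $n$-th component of the final residual then gives

$$|\langle q^n_{k_n},\phi_n\rangle+n|\le\tau.$$

The stopped parameters are unbounded, although (F) holds and the solution is unique.

**Example 4.4 (Reference solution).** Let $Q$ have the orthonormal basis $\{\phi_j\}_{j\ge0}$, and let $X=Z$ be the closed span of $\{\phi_j\}_{j\ge1}$. Let $L:Q\to X$ be the orthogonal projector, $E\phi_j=\phi_j/j$, $e(u,q)=u-Lq$, $f=z=0$ and $\hat x=0$. For $n\ge2$, put $w_n:=\phi_0+\phi_{n^4}$ and

$$Q_n=\operatorname{span}\{\phi_1,\dots,\phi_{n-1},\ \phi_0+\phi_n/n,\ w_n\},\qquad X_n=\operatorname{span}\{\phi_1,\dots,\phi_{n^4}\}\subset Z_n.$$

Take $z_n=n^{-3}\phi_1$ and $x_0=(t\phi_1,\,t\phi_0+t\phi_1)$. Then (F) holds, there is no Galerkin error, and $T_k(p)=ELp-z_n$ on $Q_n$.

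Inequality (2.6) with $p=n^{-3}\phi_1$ bounds $\sum_{k\ge1}d_k^2$ uniformly in $n$. So the iteration stops, with $k_n\ge1$ for large $n$. Since $d_k>\tau n^{-3}$ for $k<k_n$, we also have $\sum_{k=1}^{k_n}d_k=O(n^3)$. The optimality condition gives

$$|\langle q_{k+1}-q_k,w_n\rangle|\le d_{k+1}\|ELw_n\|=d_{k+1}n^{-4},$$

and therefore $\langle q^n_{k_n},w_n\rangle=t+O(1/n)$.

The operator $EL$ maps the vectors spanning $Q_n$ to orthogonal vectors of norms $1,\dots,(n-1)^{-1},n^{-2},n^{-4}$. At the stop, $\|ELq^n_{k_n}\|\le(\tau+1)n^{-3}$, so $q^n_{k_n}$ lies within $O(1/n)$ of a multiple of $w_n$. Altogether,

$$q^n_{k_n}=\frac t2(\phi_0+\phi_{n^4})+O(1/n),$$

and no subsequence converges strongly. The threshold measures the approximation of $\hat q=0$, whereas the exact iteration tends to $\bar q=t\phi_0$.

In the last two examples $E$ is compact and $Z_n$ may be arbitrarily large. Adding $\epsilon_\eta$ to the threshold therefore does not repair either of them.

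## 5 Conclusions and Outlook

Under the local conditions of [4], together with (C) and (F), the stopped Galerkin LMSQP iterates converge strongly to the limit of the exact iteration. The proof needs only the proximal inequality, a contraction estimate for the state, one nonlinearity estimate and the stability of a single step.

As in [4], the threshold depends on an unknown solution, and a computable substitute would be useful. For non-compact $E$, Theorem 3.3 remains valid, but Proposition 4.1 need not supply a threshold tending to zero.
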